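\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}[section]
\newcommand{\poly}{\mathrm{poly}}

\title{Finding Every Robustly Identifiable Axis and Tree\\ in a Preference Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting an electorate into $k$ single-peaked or $k$ group-separable groups is NP-hard for every $k\ge 3$. We show that the underlying axes and decision trees can nevertheless be listed efficiently, for any number of groups, if each group identifies its pattern robustly. A group \emph{$\gamma$-pins} an axis if all its votes fit that axis and every other axis fails on at least a $\gamma$ fraction of them; the definition for trees is the same. We prove that in every profile at most $\alpha^{-1-1/\gamma}$ axes, and at most as many trees, are $\gamma$-pinned by groups that contain at least an $\alpha$ fraction of the voters. They can be listed in time $\alpha^{-1/\gamma}$ times a fixed polynomial. Nothing is assumed about the remaining voters, and the exponent is optimal up to an additive constant. For fixed $k$ and $\gamma$, this gives a polynomial-time partitioning algorithm for profiles made of $k$ groups, of any sizes, that $\gamma$-pin their patterns. It also implies that a mixture of $k$ standard single-peaked or group-separable distributions, with arbitrary patterns and weights, can be learned to total variation distance $\varepsilon$ in time polynomial in $k$, $1/\varepsilon$ and the number of candidates.
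\end{abstract}

\section{Introduction}
A city asks its residents to rank the proposed sites for a new library. Commuters judge a site by its position along the metro line, and cyclists by its position along the river path. Parents work through a series of yes/no questions: is the site in the old town, and if so, is it next to a school? They disagree on which answers are desirable, but they ask the same questions. There may be dozens of such groups, and many residents follow no recognizable logic at all. The city council sees only the ballots. Can it discover the metro line, the river and the parents' questions?

The commuters' preferences are single-peaked on an axis~\cite{B48}, and the parents' preferences are group-separable~\cite{I64}, that is, consistent with a binary decision tree. Kraiczy and Elkind~\cite{KE22} ask whether several hidden patterns of this kind can be identified in polynomial time. They formalize the question as the problem of partitioning the voters into $k$ structured groups. For both axes and trees, this problem is easy for $k=2$ and NP-hard for every $k\ge3$~\cite{ELP17,Y20,KE22}.

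Identification, however, only makes sense if the ballots of a group determine its pattern. If a second axis fits all the commuters, even an analyst who knows who the commuters are cannot tell which axis is the metro line. If it fits all of them but one, the conclusion rests on a single ballot. We therefore look for patterns that are identified \emph{robustly}: the whole group fits the pattern, and every competing pattern of the same kind fails on at least a $\gamma$ fraction of the group. We then say that the group \emph{$\gamma$-pins} the pattern.

This condition concerns one group at a time. It involves no randomness, it allows different groups to have almost the same pattern, and it places no restriction on anyone outside the group. The usual models of random single-peaked and group-separable votes satisfy it with $\gamma=1/2$.

\paragraph{Our Contribution}
Our main result (Theorem~\ref{thm:main}) is a simple randomized procedure that reads an arbitrary profile and outputs at most one pattern. Every pattern that is $\gamma$-pinned by an $\alpha$ fraction of the voters is output with probability at least $\alpha^{1+1/\gamma}$. The procedure is not told $\alpha$, $\gamma$ or the number of groups. It has versions for axes, trees and caterpillar trees, and for axes it uses a linear number of arithmetic operations. It follows that distinct pinned patterns of one kind, with parameters $(\alpha_i,\gamma_i)$, always satisfy
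\[
\sum_i \alpha_i^{\,1+1/\gamma_i}\le 1,
\]
however much their groups overlap and however many candidates there are. A deterministic version lists all patterns with given parameters in time $\alpha^{-1/\gamma}\cdot\poly$. For $k$ groups of comparable size and fixed $\gamma$, both the list and the running time are polynomial in $k$.

Section~\ref{sec:partition} derives the following consequences.
\begin{itemize}
\item Suppose that a profile consists of $k$ groups, of any sizes, each of which $\gamma$-pins an axis or a tree. For fixed $k$ and $\gamma$, we find a partition into $k$ structured groups in polynomial time. If only $\gamma$ is fixed, we find a partition of the $n$ voters into $\lceil k\ln n\rceil$ such groups.
\item For fixed $k$ and $\gamma$, a $k$-partition can also be found in polynomial time, with high probability, if the votes are drawn independently from unknown distributions that $\gamma$-pin $k$ hidden patterns. Here some groups may be too small to determine their patterns.
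\item Every mixture of $k$ Walsh, Conitzer or uniform group-separable distributions can be learned to total variation distance $\varepsilon$ in time polynomial in $k$, $1/\varepsilon$ and the number of candidates. The output is a mixture of the same kind, possibly with more components.
\end{itemize}
Section~\ref{sec:hard} shows why the restrictions are there. The exponent $1+1/\gamma$ is optimal up to an additive constant. Uniqueness without robustness leaves the case $k=3$ NP-hard. If $k$ is part of the input, finding an optimal partition is NP-hard even for $\gamma=1/5$.

\paragraph{Related Work}
Profiles with several axes were proposed by Escoffier et al.~\cite{ELO08}. Besides the work cited above, Jaeckle et al.~\cite{JPE18} solve the two-group problem for single-crossing preferences, and Bredereck et al.~\cite{BCW16} show that finding a largest single-peaked or group-separable subprofile is NP-hard. For other notions of closeness to a structured domain, see the survey~\cite{ELP22} and the recent work of Faliszewski et al.~\cite{F26}. Yang~\cite{Y20} gives algorithms for Condorcet control in profiles with $k$ axes; they take the axes as input.

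For mixtures of rankings, Liu and Moitra~\cite{LM18} and Mao and Wu~\cite{MW20} learn Mallows mixtures with a fixed number of components. Chen and Moitra~\cite{CM19} learn mixtures of $k$ subcubes in quasi-polynomial time. Our problem also resembles lossy population recovery, which Moitra and Saks~\cite{MS13} solve in polynomial time. In that problem the bits of a hidden string are erased independently at a known rate, whereas our erasures can be arbitrarily correlated.

The use of stability to avoid NP-hardness follows Bilu and Linial~\cite{BL12}, and returning a list when most of the data is adversarial is the approach of list-decodable learning~\cite{CSV17}. Gap conditions like ours have been used to enumerate overlapping communities~\cite{AGSS12,BBBCT13} by guessing a sample of the community. In our setting a direct use of that method needs samples of logarithmic size, which gives quasi-polynomial time.

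We borrow several tools. Our weight update is the one for specialists, or sleeping experts, of Freund et al.~\cite{FSSW97}. Counting solutions through the success probability of a sampler is the idea behind Karger's bound on minimum cuts~\cite{K93}, and the resulting inequality is a relative of Shearer's lemma~\cite{CGFS86}. Our encodings build on the description of the axes compatible with a profile by Doignon and Falmagne~\cite{DF94}, and on strong common intervals of permutations~\cite{BCMR08}. We prove the properties that we need.

\section{Preliminaries}\label{sec:prelim}
Throughout, $C$ is a set of $m\ge3$ candidates, a \emph{vote} is a linear order of $C$, and $P=(v_1,\dots,v_n)$ is a \emph{profile} of votes. A \emph{group} is a non-empty set of voters. An \emph{interval} of a linear order is a set of consecutive elements. Two sets \emph{overlap} if they intersect and neither contains the other.

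\begin{definition}[Axes]
An \emph{axis} is a linear order of $C$, identified with its reverse. A vote is \emph{consistent} with an axis, or single-peaked on it, if for every $j$ its top $j$ candidates form an interval of the axis.
\end{definition}

\begin{definition}[Trees]
A \emph{tree} is a rooted tree with leaf set $C$ in which every internal node has two children. The set of leaves below a node is a \emph{cluster}, and we identify trees that have the same clusters. A cluster $J$ is \emph{proper} if $2\le|J|\le m-1$. A vote is \emph{consistent} with a tree if every cluster is an interval of the vote. A tree is a \emph{caterpillar} if its non-singleton clusters are nested.
\end{definition}

A profile is group-separable exactly when its votes are consistent with a common tree~\cite[Proposition~1]{KE22}. A caterpillar splits off the candidates one at a time, and a consistent vote ranks each of them first or last among those that remain.

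A \emph{family} $\Pi$ is the set of all axes, all trees or all caterpillars on $C$. Its members are \emph{patterns}. A group is \emph{structured} if its votes are consistent with a common pattern. For each family this can be tested in polynomial time, using the forbidden minors of~\cite{BH11,KE22}. A set of patterns \emph{explains} $P$ if each vote is consistent with one of them.

\begin{definition}[Pinning]\label{def:pin}
Let $\pi\in\Pi$ and $\alpha,\gamma\in(0,1]$. A distribution over votes \emph{$\gamma$-pins} $\pi$ if a random vote is always consistent with $\pi$ and, for each $\pi'\in\Pi\setminus\{\pi\}$, is inconsistent with $\pi'$ with probability at least $\gamma$. A group $\gamma$-pins $\pi$ if the uniform distribution over its voters does. The pattern $\pi$ is \emph{$(\alpha,\gamma)$-pinned in $P$} if it is $\gamma$-pinned by a distribution over the voters of $P$ in which no voter has probability above $1/(\alpha n)$.
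\end{definition}

Thus, a group $Q$ $\gamma$-pins $\pi$ if and only if $\pi$ is the only pattern of $\Pi$ consistent with $Q$, and remains so whenever fewer than $\gamma|Q|$ voters are deleted. If also $|Q|\ge\alpha n$, then $\pi$ is $(\alpha,\gamma)$-pinned in $P$. Definition~\ref{def:pin} is slightly more general, as it lets voters belong to a group fractionally. Taking $\alpha=1/n$ removes the size requirement.

\begin{tcolorbox}
\textsc{$\Pi$ Pinned Patterns}:\\
\textbf{Input}: A profile $P$ and rationals $\alpha,\gamma\in(0,1]$.\\
\textbf{Task}: List the patterns of $\Pi$ that are $(\alpha,\gamma)$-pinned in $P$.
\end{tcolorbox}

We write $\poly$ for a polynomial in the input length whose degree is an absolute constant.

\begin{example}\label{ex:three}
Let $P$ consist of all six votes over three candidates. Each of the three axes is consistent with four votes, and any two axes share two of them. So all three axes are $(2/3,1/2)$-pinned, and any two of them explain $P$. The ballots do not reveal which pair the voters had in mind. This is why we ask for a list.
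\end{example}

\section{Finding All Pinned Patterns}\label{sec:main}
This section proves our main theorem.

\begin{theorem}\label{thm:main}
Let $\Pi$ be the family of axes, of trees or of caterpillars, and let $P$ be any profile.
\begin{enumerate}
\item[(a)] There is a randomized algorithm that, given only $P$, outputs at most one pattern, and outputs each $(\alpha,\gamma)$-pinned pattern with probability at least $\alpha^{1+1/\gamma}$. It uses polynomially many arithmetic operations and biased coin tosses; for axes it uses $O(nm)$.
\item[(b)] If $\pi_1,\dots,\pi_r\in\Pi$ are distinct and $\pi_i$ is $(\alpha_i,\gamma_i)$-pinned in $P$, then $\sum_i\alpha_i^{1+1/\gamma_i}\le1$. In particular, at most $\alpha^{-1-1/\gamma}$ patterns of $\Pi$ are $(\alpha,\gamma)$-pinned.
\item[(c)] \textsc{$\Pi$ Pinned Patterns} can be solved deterministically in time $\alpha^{-1/\gamma}\cdot\poly$.
\end{enumerate}
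\end{theorem}

In Example~\ref{ex:three}, the sum in part~(b) is $3\cdot(2/3)^3=8/9$.

The proof has two steps. First we show that, relative to one reference vote from the group, the hidden pattern is a binary string and every other vote of the group is a partially erased copy of it. Then we reconstruct the string bit by bit, without knowing who belongs to the group.

\subsection{Votes as Partially Erased Patterns}

\begin{definition}\label{def:coord}
A \emph{coordinate system} for $\Pi$ provides, for each \emph{reference vote} $u$, the following objects: a set of $N\le m^2$ coordinates; an injective \emph{code} $x(\pi)\in\{0,1\}^N$ on the patterns consistent with $u$; and a \emph{report} $y(v)\in\{0,1,*\}^N$ for every vote $v$. We say that $v$ \emph{speaks} at $i$ if $y_i(v)\ne *$, and is \emph{silent} there otherwise. For each $\pi$ consistent with $u$ and each coordinate $i$ we require:
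\begin{enumerate}
\item[(C1)] If $v$ is consistent with $\pi$ and speaks at $i$, then $y_i(v)=x_i(\pi)$.
\item[(C2)] There is a \emph{rival} $\pi^{u,i}\in\Pi\setminus\{\pi\}$ such that every vote that is consistent with $\pi$, but not with $\pi^{u,i}$, speaks at $i$.
\end{enumerate}
Reports, rivals and the pattern with a given code (if there is one) must be computable in polynomial time.
\end{definition}

Condition (C2) is the link to pinning. If a group $\gamma$-pins $\pi$, then at each coordinate at least a $\gamma$ fraction of the group speaks.

\begin{lemma}\label{lem:axes}
The family of axes has a coordinate system with $m-2$ coordinates, in which each report can be computed with $O(m)$ operations.
\end{lemma}
\begin{proof}
Let $u$ be $c_1\succ\dots\succ c_m$, and put $U_j=\{c_1,\dots,c_j\}$. An axis consistent with $u$ is built from $c_1$ by adding $c_2,c_3,\dots$ in turn, each at the left or the right end. For $2\le j\le m-1$, let $x_j=1$ if $c_j$ and $c_{j+1}$ lie on the same side of $c_1$, and $x_j=0$ otherwise. These bits determine the axis up to reversal.

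Let $V_j$ be the set of the top $j$ candidates of $v$. Call $j$ a \emph{record} if $v$ ranks $c_j$ last within $U_j$. If $V_j=U_j$, let $y_j(v)=*$. Otherwise, let $y_j(v)=0$ if exactly one of $j$ and $j+1$ is a record, and $y_j(v)=1$ if both or neither are. The report can be computed in one pass, by maintaining the lowest position in $v$ of a member of $U_j$.

For (C1), take an axis consistent with $u$ and $v$, and suppose that $V_j\ne U_j$. These are intervals of the same size, so we may orient the axis so that $V_j$ is a shift of $U_j$ to the right. The left end $\ell$ of $U_j$ then lies to the left of $V_j$, which contains the top candidate of $v$. So $v$ prefers $\ell$ to every candidate to the left of $\ell$. On the other hand, $v$ prefers to $\ell$ every member of $V_j$ and every candidate between $\ell$ and $V_j$. These include the rest of $U_j$ and the right neighbor of $U_j$. It follows that $j$ is a record exactly when $c_j$ was added on the left, and that $j+1$ is a record exactly when $c_{j+1}$ was added on the left. Hence $y_j(v)=x_j$.

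For (C2), let the rival be the axis obtained by reversing the interval $U_j$ in place. It is consistent with $u$, and its code differs from $x$ at $j$, so it is a different axis. Suppose that $v$ is consistent with the original axis and silent at $j$. Each set $V_h$ is then contained in $U_j$ or contains it, and so remains an interval. Thus $v$ is consistent with the rival.
\end{proof}

For trees, the rivals are rotations. Let $T$ be consistent with $u$, and let $J$ be a proper cluster of $T$. Let $D$ be the sibling of $J$, and let $A$ and $B$ be the children of $J$, named so that $B$ lies between $A$ and $D$ in $u$. The \emph{rotation} $T_J$ is the tree obtained by replacing the cluster $J=A\cup B$ with $B\cup D$.

\begin{lemma}\label{lem:rotation}
If $v$ is consistent with $T$ but not with $T_J$, then no common interval of $u$ and $v$ overlaps $J$.
\end{lemma}
\begin{proof}
Since $B\cup D$ is not an interval of $v$, the set $A$ lies between $B$ and $D$ in $v$. Reversing a vote preserves its intervals, so assume that the three sets appear consecutively in the order $A,B,D$ in $u$ and in the order $B,A,D$ in $v$.

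Suppose that a common interval $K$ overlaps $J$. In $u$, it extends beyond one end of $J$ and omits the other end. If it extends towards $D$, then it meets $B$ and $D$ but does not contain $A$. This is impossible for an interval of $v$. Otherwise, $K$ meets $A$ and contains a candidate outside $A\cup B\cup D$, but it contains neither all of $B$ nor all of $D$. This is again impossible for an interval of $v$.
\end{proof}

\begin{lemma}\label{lem:trees}
The family of trees has a coordinate system in which every rival is a rotation.
\end{lemma}
\begin{proof}
The coordinates are the intervals $I$ of $u$ with $2\le|I|\le m-1$. Let $x_I(T)=1$ if $I$ is a cluster of $T$, and $x_I(T)=0$ otherwise. Define
\[
y_I(v)=\begin{cases}
0&\text{if $I$ is not an interval of $v$,}\\
1&\text{if it is, and no common interval of $u$ and $v$ overlaps $I$,}\\
*&\text{otherwise.}
\end{cases}
\]
Observe that if $I$ is not a cluster of $T$, then some proper cluster overlaps it. Indeed, $I$ meets both children of the smallest cluster that contains it, and it fails to contain one of them.

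Let $T$ be consistent with $u$ and $v$, so that all its clusters are common intervals. If $y_I(v)=0$, then $I$ is not a cluster. If $y_I(v)=1$, then $I$ is a cluster by the observation. This proves (C1).

For (C2), put $J=I$ if $I$ is a cluster, and otherwise let $J$ be a proper cluster that overlaps $I$. The rival is $T_J$. If $v$ is consistent with $T$ but not with $T_J$, then Lemma~\ref{lem:rotation} gives $y_I(v)=1$ in the first case and $y_I(v)=0$ in the second.
\end{proof}

Caterpillars have a coordinate system as well; we construct it in Section~\ref{sec:cat}. The next lemma shows that, in every family, pinning only has to be checked against rivals.

\begin{lemma}\label{lem:rivals}
Let $u$ be consistent with distinct patterns $\pi,\pi'\in\Pi$. There is a coordinate $i$ such that every vote consistent with both $\pi$ and $\pi'$ is silent at $i$ and is consistent with $\pi^{u,i}$.

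Consequently, a distribution over votes consistent with $\pi$ $\gamma$-pins $\pi$ if and only if, for each $u$ in its support and each $i$, a random vote is inconsistent with $\pi^{u,i}$ with probability at least $\gamma$.
\end{lemma}
\begin{proof}
Choose $i$ with $x_i(\pi)\ne x_i(\pi')$. A vote consistent with both patterns is silent at $i$ by (C1), and hence is consistent with $\pi^{u,i}$ by (C2).

The condition in the second claim is necessary because rivals differ from $\pi$. For sufficiency, take any $\pi'\ne\pi$. If no vote in the support is consistent with $\pi'$, there is nothing to prove. Otherwise, apply the first claim to such a vote~$u$.
\end{proof}

\subsection{The Algorithm}
The algorithm fixes one bit at a time, by a weighted lottery among the voters who speak. Those who lose the lottery hand their weight to those who win it.

\begin{tcolorbox}
\textbf{Algorithm 1.}
\begin{enumerate}
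\item Choose a voter uniformly at random, and use their vote as the reference vote $u$. Compute all reports. Give each voter $j$ the weight $w_j=1$.
\item For each coordinate $i$ in turn:
\begin{itemize}
\item For $b\in\{0,1\}$, let $W_b$ be the total weight of the voters who report $b$ at $i$. If $W_0+W_1=0$, stop without output.
\item Set $x_i=b$ with probability $W_b/(W_0+W_1)$. Let $p_i$ be the probability of the value that was chosen.
\item Divide by $p_i$ the weight of each voter who reports $x_i$. Set to $0$ the weight of each voter who reports $1-x_i$.
\end{itemize}
\item Output the pattern with code $x$, if there is one.
\end{enumerate}
\end{tcolorbox}

Each time the correct bit has low probability, choosing it multiplies the weights of a $\gamma$ fraction of the group by a large factor. Since the total weight is fixed, this cannot happen often.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
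(a) The operation count follows from Definition~\ref{def:coord} and Lemma~\ref{lem:axes}. Each round preserves the total weight of the voters who speak, so $\sum_jw_j=n$ at all times.

Let $\mu$ be a distribution over the voters which shows that $\pi$ is $(\alpha,\gamma)$-pinned. Its support contains at least $\alpha n$ voters, so $u$ is consistent with $\pi$ with probability at least $\alpha$. Fix such a vote $u$, and let $S_i$ be the set of voters who speak at $i$. By (C2), $\mu(S_i)\ge\gamma$ for every $i$.

Consider the run that chooses $x_i=x_i(\pi)$ in every round. By (C1), no voter in the support of $\mu$ ever loses weight in this run. Some such voter speaks in each round, so every $p_i$ is positive. Given $u$, the run has probability $\prod_ip_i$, and it outputs $\pi$. At its end, each voter $j$ in the support of $\mu$ has weight $w_j=\prod_{i:\,j\in S_i}1/p_i$. Summing over these voters and using the concavity of the logarithm, we obtain
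\begin{equation}\label{eq:key}
\gamma\sum_i\ln\frac1{p_i}
\le\sum_i\mu(S_i)\ln\frac1{p_i}
=\sum_j\mu(j)\ln w_j
\le\ln\sum_j\mu(j)w_j
\le\ln\frac1\alpha .
\end{equation}
The last step uses $\mu(j)\le1/(\alpha n)$ and $\sum_jw_j\le n$. Hence $\prod_ip_i\ge\alpha^{1/\gamma}$, and $\pi$ is output with probability at least $\alpha\cdot\alpha^{1/\gamma}$.

(b) The algorithm does not depend on $\alpha$ or $\gamma$, and different outputs are disjoint events.

(c) We try every reference vote in $P$ and explore the runs breadth-first. To keep the numbers short, we round each positive $p_i$ up to the nearest integer power of $1+1/N$, and use the rounded value in the update. The total weight then never increases. All non-zero weights are powers of $1+1/N$ between $1$ and $n$, so they have polynomial bit length.

Call the product of the rounded values along a partial run its \emph{score}. The rounded values are at most $1$, and \eqref{eq:key} holds for them as well. So if $u$ is consistent with an $(\alpha,\gamma)$-pinned pattern, every initial part of the run leading to that pattern has score at least $\alpha^{1/\gamma}$. Compute a rational $\tau$ with $\alpha^{1/\gamma}/2\le\tau\le\alpha^{1/\gamma}$, and discard partial runs whose score is below $\tau$. The scores of all partial runs of a given length sum to at most $(1+1/N)^N<3$. Hence at most $6\alpha^{-1/\gamma}$ of them survive.

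This gives $O(n\alpha^{-1/\gamma})$ patterns, which include all the pinned ones. For each of them, Lemma~\ref{lem:rivals} expresses the existence of a suitable $\mu$ as a linear program of polynomial size. Its variables are the probabilities of the voters consistent with the pattern, and it has one rival constraint for each such voter and each coordinate. We keep the patterns whose programs are feasible, and remove duplicates.
\end{proof}

\section{Partitioning Voters into Many Groups}\label{sec:partition}
In this section the patterns may come from one family or from several. Each pattern is required to be pinned within its own family.

\begin{corollary}\label{cor:partition}
In time $(3\alpha^{-1-1/\gamma})^k\cdot\poly$, one can find at most $k$ patterns that are $(\alpha,\gamma)$-pinned in $P$ and explain $P$, or decide that no such patterns exist. If they exist, then in time $\alpha^{-1-1/\gamma}\cdot\poly$ one can find at most $\lceil k\ln n\rceil$ patterns that explain $P$.
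\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} lists all $(\alpha,\gamma)$-pinned patterns, and the three families together contain at most $3\alpha^{-1-1/\gamma}$ of them. For the first claim, try all $k$-tuples. For the second, repeatedly choose the listed pattern that is consistent with the most unexplained votes. After $t\ge1$ steps, at most $n(1-1/k)^t<ne^{-t/k}$ votes are unexplained. (Here $n\ge2$, since a single vote pins no pattern.)
\end{proof}

In particular, suppose that $P$ splits into $k$ groups, each of which $\gamma$-pins a pattern. Taking $\alpha=1/n$, we find a partition into at most $k$ structured groups in time $n^{O(k/\gamma)}\cdot\poly$. If each group has $\Omega(n/k)$ voters, the time drops to $(2k)^{O(k/\gamma)}\cdot\poly$.

We next show that random voters pin their patterns. In the \emph{Walsh} model~\cite{W15}, a vote is uniform among those consistent with a given axis. In the \emph{Conitzer} model~\cite{C09}, the top candidate is uniform, and the interval of ranked candidates is extended to the left or to the right by a fair coin whenever both are possible. In the \emph{uniform tree} model, a vote is uniform among those consistent with a given tree. We call distributions of these three kinds \emph{standard}.

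\begin{proposition}\label{prop:models}
\begin{enumerate}
\item[(a)] Every standard distribution $1/2$-pins its pattern.
\item[(b)] Place the candidates at any distinct points of a line, and let a voter rank them by distance from a uniformly random point between the outermost two. This distribution $1/2$-pins the left-to-right axis.
\item[(c)] Take any vote consistent with a tree $T$. At each internal node, independently with probability $\sigma\in(0,1/2]$, exchange the order of the two children. This distribution $\sigma$-pins $T$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:partition}. Our algorithms do not need to know which distributions are used, and different voters may use different ones.

\begin{theorem}\label{thm:planted}
Suppose that $s\ge\alpha n$ votes of $P$ are drawn independently, each from a distribution that $\gamma$-pins $\pi\in\Pi$. The other votes may be chosen by an adversary who has seen these draws. With probability at least $1-sm^2e^{-\gamma s/24}$, the $s$ voters $(\gamma/2)$-pin $\pi$. In that case, $\pi$ belongs to a list of at most $\alpha^{-1-2/\gamma}$ patterns that can be computed from $P$, $\alpha$ and $\gamma$ in time $\alpha^{-2/\gamma}\cdot\poly$.
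\end{theorem}
\begin{proof}
The probability bound is vacuous for $s<4$, so let $s\ge4$. Fix one of the $s$ voters, condition on their vote $u$, and fix a coordinate $i$. Among the other $s-1$ votes, the expected number that are inconsistent with $\pi^{u,i}$ is some $E\ge3\gamma s/4$. By the Chernoff bound, the actual number is below $\gamma s/2\le2E/3$ with probability at most $e^{-E/18}\le e^{-\gamma s/24}$. Take a union bound over the at most $sm^2$ choices of voter and coordinate, and apply Lemma~\ref{lem:rivals}. The list is given by Theorem~\ref{thm:main}.
\end{proof}

For fixed $\gamma$, a group of order $\log m$ random voters is therefore enough. Smaller groups may fail to determine their patterns, but they can be handled by exhaustive search.

\begin{theorem}\label{thm:random}
Suppose that the votes of $P$ are drawn independently, each from a distribution that $\gamma$-pins one of $k$ hidden patterns. Given $P$, $k$ and $\gamma$, an algorithm with running time $(nm)^{O(k/\gamma)}$ finds a partition into at most $k$ structured groups with probability at least $1-1/(nm)$.
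\end{theorem}
\begin{proof}
Group the voters by their hidden patterns, and let $t=\lceil(24/\gamma)\ln(n^2m^3)\rceil$. By Theorem~\ref{thm:planted}, a group of size $s\ge t$ fails to $(\gamma/2)$-pin its pattern with probability at most $s/(n^2m)$. So with probability at least $1-1/(nm)$, no such group fails.

List the $(1/n,\gamma/2)$-pinned patterns. For every $h\in\{0,\dots,k\}$ and every choice of $h$ listed patterns, consider the votes that these patterns leave unexplained. If there are at most $kt$ such votes, test whether they split into at most $k-h$ structured groups. Dynamic programming over subsets does this in time $3^{kt}\cdot\poly=(nm)^{O(k/\gamma)}$. The test succeeds when we choose the patterns of the groups of size at least $t$, and every successful test gives a valid partition.
\end{proof}

By Proposition~\ref{prop:models}(c), this covers a smoothed version of the problem of Kraiczy and Elkind. An adversary chooses $k$ trees and all the votes, and then each voter changes their mind about each attribute of their tree with probability $\sigma$. For fixed $k$ and $\sigma$, a partition is found in polynomial time with high probability.

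For standard distributions, we can also learn the electorate as a whole, in time polynomial in the number of groups.

\begin{theorem}\label{thm:learn}
Let $\mathcal D$ be a mixture of $k$ standard distributions with arbitrary patterns and weights. There is an algorithm that, given $k$, $\varepsilon$, $\delta$ and independent samples from $\mathcal D$, runs in time polynomial in $k$, $m$, $1/\varepsilon$ and $\log(1/\delta)$, and outputs a mixture of $(2k/\varepsilon)^{O(1)}$ standard distributions. With probability at least $1-\delta$, this mixture is within total variation distance $\varepsilon$ of $\mathcal D$.
\end{theorem}

The algorithm lists the patterns of all components of non-negligible weight, and then fits the weights by maximum likelihood. The proof is in Appendix~\ref{app:partition}.

\section{Lower Bounds}\label{sec:hard}
All our lower bounds come from one construction. Like the reductions of~\cite{ELP17,KE22}, it turns cliques into structured groups. In addition, each maximal clique determines its pattern.

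\begin{lemma}\label{lem:graph}
Let $\Pi$ be any of the three families. Given a graph $G$, one can construct in polynomial time two votes $u,u'$ and a vote $v_g$ for each vertex $g$, such that:
\begin{enumerate}
\item[(i)] if $g$ and $g'$ are distinct and non-adjacent, then no pattern is consistent with both $v_g$ and $v_{g'}$;
\item[(ii)] for each maximal clique $K$, exactly one pattern is consistent with $u$, $u'$ and all $v_g$ with $g\in K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the vertices be $1,\dots,h$. We use one \emph{layer} of candidates for each vertex $i$. The vote $v_g$ has \emph{type} $1$ in layer $i$ if $g=i$, type $*$ if $g$ is adjacent to $i$, and type $0$ otherwise. The vote $u$ has type $*$ in every layer.

Two non-adjacent vertices have types $0$ and $1$ in some layer. For a maximal clique $K$, put $\xi_i=1$ if $i\in K$ and $\xi_i=0$ otherwise. In layer $i$, every member of $K$ has type $\xi_i$ or $*$. By maximality, at least one has type $\xi_i$.

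\smallskip\noindent\textbf{Axes.}
The candidates are $z$, $c_0$ and the layers $\{a_i,b_i,c_i\}$. The votes $u$ and $v_g$ start with $z\succ c_0$ and then list the layers in increasing order. Layer $i$ is ranked as $a_ib_ic_i$ for type $*$, as $a_ic_ib_i$ for type $0$, and as $b_ic_ia_i$ for type $1$. The vote $u'$ is
\[
z\ \ (b_1c_0a_1)\ (b_2c_1a_2)\ \cdots\ (b_hc_{h-1}a_h)\ \ c_h .
\]
All votes rank $z$ first. Such a vote is consistent with an axis exactly when it ranks the candidates on each side of $z$ in order of their distance from $z$. So two candidates on which two consistent votes disagree lie on opposite sides. Types $0$ and $1$ disagree on all three pairs in a layer, which proves (i).

For (ii), join two candidates by an edge if some vote in the group orders them differently from $u$. The consistent axes correspond to the proper $2$-colorings of this graph on $C\setminus\{z\}$, up to exchanging the colors; each side of $z$ is ordered according to $u$. The vote $u'$ contributes the edges $c_{i-1}b_i$ and $a_ib_i$. The only further edge in layer $i$ is $b_ic_i$ if $\xi_i=0$, and $a_ic_i$ if $\xi_i=1$. The graph is connected and acyclic, so there is exactly one consistent axis.

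\smallskip\noindent\textbf{Trees and caterpillars.}
The candidates are $z$ and the layers $\{a_i,b_i,c_i,d_i,e_i\}$. Every vote has the form $X_1\cdots X_h\,z\,Y_h\cdots Y_1$, with the following blocks.
\begin{center}
\begin{tabular}{lll}
\toprule
 & $X_i$ & $Y_i$\\
\midrule
type $*$ & $a_ic_ie_i$ & $d_ib_i$\\
type $0$ & $a_ib_ic_id_ie_i$ & empty\\
type $1$ & $b_ic_ie_i$ & $a_id_i$\\
vote $u'$ & $a_ic_i$ & $e_id_ib_i$\\
\bottomrule
\end{tabular}
\end{center}
Types $0$ and $1$ restrict to $a_ib_id_ie_i$ and $b_ie_ia_id_i$. No two candidates are adjacent in both of these orders, whereas a tree restricted to these four leaves has two sibling leaves. This proves (i); the two orders form the forbidden minor of~\cite{BH11}.

For (ii), let $T$ be the caterpillar that splits off the layers in increasing order and ends with $z$. Within layer $i$, it uses the order $a_i,b_i,c_i,d_i,e_i$ if $\xi_i=0$, and $b_i,d_i,a_i,c_i,e_i$ if $\xi_i=1$. For every vote in the group, $X_i$ and the reverse of $Y_i$ are subsequences of this order. So all these votes are consistent with $T$.

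Let $J$ be a proper cluster of $T$. Let $p$ be its sibling leaf, and let $q\ne z$ be the candidate that is split off next. In a vote of the group, $q$ lies between $p$ and $J\setminus\{q\}$ exactly when $p$ and $q$ are on the same side of $z$. We claim that some vote in the group differs from $u$ in this respect. If one of $p,q$ is a candidate $e_i$, then $u'$ does. Otherwise, $p$ and $q$ lie in one layer $i$, and a vote of type $\xi_i$ does. This is read off from the table, for the pairs $a_ib_i$, $b_ic_i$, $c_id_i$ if $\xi_i=0$, and for $b_id_i$, $d_ia_i$, $a_ic_i$ if $\xi_i=1$.

That vote is inconsistent with $T_J$, so by Lemma~\ref{lem:rotation} it reports $1$ at the coordinate $J$ of Lemma~\ref{lem:trees}. By (C1), every tree consistent with the group has $J$ as a cluster. Hence $T$ is the only such tree.
\end{proof}

\begin{theorem}\label{thm:hard}
The following statements hold for each of the three families.
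\begin{enumerate}
\item[(a)] If $1/\alpha$ and $1/\gamma\ge3$ are integers, then some profile has at least $\alpha^{2-1/\gamma}$ patterns that are $(\alpha,\gamma)$-pinned.
\item[(b)] Unless the Exponential Time Hypothesis fails, the existence of an $(\alpha,\gamma)$-pinned pattern cannot be decided in time $f(1/\gamma)\cdot(nm)^{o(1/\gamma)}$ for any computable function $f$.
\item[(c)] If $k$ is part of the input, it is NP-hard to distinguish profiles that split into $k$ groups of equal size, each of which $1/5$-pins a pattern, from profiles that do not split into $k$ structured groups.
\item[(d)] It is NP-hard to distinguish profiles that split into three groups, each consistent with exactly one pattern, from profiles that do not split into three structured groups.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the votes $v_g$ of Lemma~\ref{lem:graph}, together with some copies of $u$ and $u'$. By (ii), a maximal clique of size $r$ gives a group of $r+2$ voters that $1/(r+2)$-pins a pattern. By (i), different maximal cliques give different patterns.

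(a) Let $r=1/\gamma-2$ and $q=1/\alpha$. Take the complete $r$-partite graph with parts of size $q$, and $q$ copies each of $u$ and $u'$. Each of the $q^r$ maximal cliques gives a group of $r+2=\alpha n$ voters.

(b) Under the hypothesis, no algorithm decides in time $f(r)h^{o(r)}$ whether an $r$-partite graph with $h$ vertices has a clique of size $r$~\cite[Chapter~14]{C15}. Take one copy each of $u$ and $u'$, and put $\alpha=(r+2)/n$ and $\gamma=1/(r+2)$. A clique of size $r$ is maximal, and so gives a pinned pattern. Conversely, a pinned pattern is consistent with at least $r+2$ votes, and so gives a clique of size $r$ by (i).

(c) Deciding whether a graph with $3k$ vertices can be partitioned into triangles is NP-hard, and the graphs in the standard reduction have no clique of size four~\cite[Chapter~3]{GJ79}. Take $k$ copies each of $u$ and $u'$. A partition into triangles gives $k$ groups of five voters, each of which $1/5$-pins a pattern. Conversely, $k$ structured groups give $k$ cliques that partition the vertices, and these must be triangles.

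(d) We reduce from $3$-colorability. Attach to each vertex of the input graph a triangle with two new vertices, and let $G$ be the complement of the resulting graph $H$. The graph $H$ is $3$-colorable exactly when the input is. Every vertex of $H$ lies in a triangle, so each class of a $3$-coloring of $H$ is a maximal clique of $G$. With three copies each of $u$ and $u'$, the claim follows from (i) and (ii).
\end{proof}

\section{Patterns on a Caterpillar}\label{sec:cat}
A group may pin a caterpillar among caterpillars without pinning it among all trees. So Theorem~\ref{thm:main} for caterpillars does not follow from the case of trees. The following lemma completes its proof.

\begin{lemma}\label{lem:cat}
The family of caterpillars has a coordinate system.
\end{lemma}
\begin{proof}
Let $u$ be $c_1\succ\dots\succ c_m$, and write $[l,r]$ for $\{c_l,\dots,c_r\}$. The coordinates are the pairs $(a,b)$ of indices with $b\ge a+2$. In a caterpillar $T$ consistent with $u$, the leaves $c_a$ and $c_b$ are not siblings, so one is split off strictly before the other. Let $x_{ab}=1$ if $c_a$ is split off first, and $x_{ab}=0$ otherwise. For a cluster $[a,b]$ with at least three members, $x_{ab}$ tells us which end is split off next. So the code determines $T$.

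Call an interval \emph{forced} by $v$ if $v$ reports $1$ at it in the system of Lemma~\ref{lem:trees}. Let $y_{ab}(v)=1$ if some forced interval $[l,r]$ has $l>a$ and $r\ge b$. Otherwise, let $y_{ab}(v)=0$ if some forced interval has $l\le a$ and $r<b$. In the remaining case, let $y_{ab}(v)=*$.

For (C1), let $v$ be consistent with $T$, so that forced intervals are proper clusters of $T$. Suppose that such a cluster $[l,r]$ has $l>a$ and $r\ge b$. Since the non-singleton clusters are nested, each one that contains $c_a$ also contains $[l,r]$, and hence $c_b$. So $x_{ab}=1$. The other case is symmetric.

For (C2), assume by symmetry that $x_{ab}=1$. Then $c_a$ is split off from a cluster $[a,r]$ with $r\ge b$. Let $J=[l,r]$ be the smallest non-singleton cluster that ends at $c_r$. We have $l>a$, the sibling of $J$ is $\{c_{l-1}\}$, and the children of $J$ are $[l,r-1]$ and $\{c_r\}$. The rotation $T_J$ replaces $[l,r]$ with $[l-1,r-1]$, so it is again a caterpillar. We take it as the rival. By Lemma~\ref{lem:rotation}, a vote that is consistent with $T$ but not with $T_J$ forces $J$, and therefore speaks at $(a,b)$.
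\end{proof}

\section{Conclusion and Future Directions}
For every fixed $\gamma>0$, a profile has only polynomially many axes and trees that some group of its voters $\gamma$-pins, and all of them can be found in polynomial time. Under this condition, three hidden patterns are no longer a computational barrier, and the patterns of large groups can be listed whatever the other voters do.

Our results require the votes of a group to fit its pattern exactly. The most useful extension would allow every vote to contain errors or to be incomplete. This seems to need a new idea, because our coordinates are defined by a complete and correct reference vote.

Two quantitative questions also remain. For integer $1/\gamma\ge3$, the best exponent in Theorem~\ref{thm:main}(b) lies between $1/\gamma-2$ and $1/\gamma+1$, and we do not know its value. For fixed $\gamma$, Corollary~\ref{cor:partition} is fixed-parameter tractable in $k$ when the groups have comparable sizes, and we do not know whether this can be achieved for arbitrary sizes. Finally, the algorithm uses nothing about the patterns beyond Definition~\ref{def:coord} and an efficient consistency test. It would be interesting to find coordinate systems for further domains, such as preferences that are single-peaked on a circle.

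\appendix
\section{Omitted Material from Section~\ref{sec:partition}}\label{app:partition}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
Let $\pi$ be the given pattern, and let $\pi'\ne\pi$ belong to the same family. If no vote is consistent with both, there is nothing to prove. Otherwise, we apply the first claim of Lemma~\ref{lem:rivals} to such a vote $u$.

For trees, it suffices to bound the probability of being consistent with a fixed rotation $T_J$. In model~(c), this event says that the number of exchanges at $J$ and its parent has a prescribed parity. Each parity has probability at least $2\sigma(1-\sigma)\ge\sigma$. This proves (c). The uniform tree model is the case $\sigma=1/2$.

For axes, it suffices to bound the probability of being silent at a fixed coordinate. So we must show that, for $2\le j\le m-1$, no interval is the top-$j$ set with probability above $1/2$.

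A Walsh vote can be built from the bottom, by repeatedly removing one of the two ends of the axis with a fair coin. Its top-$j$ set corresponds to the number of left removals among the first $m-j\ge1$. No value of this binomial variable has probability above $1/2$.

In the Conitzer model, an interval of size $j$ that contains an end of the axis differs from its mirror image and has the same probability. An interval that contains neither end has probability $\sum_{t=0}^{j-1}\frac1m\binom{j-1}{t}2^{-(j-1)}=1/m$.

For (b), let the positions be $0=z_1<\dots<z_m=1$. Suppose that the top-$j$ set consists of the candidates $i,\dots,i+j-1$. If $i>1$, the voter's point is at least $(z_{i-1}+z_{i+j-1})/2$. If $i+j\le m$, it is at most $(z_i+z_{i+j})/2$. At least one of these bounds applies. If only one does, it confines the point to one half of $[0,1]$. If both do, they confine it to a segment of length $\bigl((z_i-z_{i-1})+(z_{i+j}-z_{i+j-1})\bigr)/2\le1/2$.
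\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Assume that $\varepsilon\le1$, and let $\eta=c\,\varepsilon^4/k$ for a small absolute constant $c>0$. Call a component \emph{heavy} if its weight is at least $\eta/k$. Let $\mathcal D^*$ be the normalized mixture of the heavy components. It is within total variation distance $\eta$ of $\mathcal D$.

Draw $n$ votes, where $n$ is a sufficiently large polynomial in $k/\eta$ and $\log(m/\delta)$. We use the Chernoff bound, Proposition~\ref{prop:models} and Theorem~\ref{thm:planted}. With probability at least $1-\delta/2$, every heavy component contributes at least $\eta n/(2k)$ votes, and these votes $1/4$-pin its pattern. Assume that this happens. List the $(\eta/(2k),1/4)$-pinned axes and trees, and let $q_1,\dots,q_M$ be all the standard distributions on them. By Theorem~\ref{thm:main}, $M\le3(2k/\eta)^5$. The distribution $\mathcal D^*$ is a mixture of the $q_j$, and each $q_j(v)$ can be computed in polynomial time.

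Put $\bar q=\frac1M\sum_jq_j$. For a probability vector $\theta\in\mathbb R^M$, define
\[
q_\theta=(1-\eta)\sum_j\theta_jq_j+\eta\bar q,
\qquad
f_\theta(v)=\ln\frac{q_\theta(v)}{\bar q(v)},
\]
with $f_\theta(v)=0$ if $\bar q(v)=0$. Then $|f_\theta|\le B$, where $B=\ln(M/\eta)$. For each $v$, the map $\theta\mapsto f_\theta(v)$ is concave and $(M/\eta)$-Lipschitz in the $\ell_1$ norm.

The simplex has an $\ell_1$-net of mesh $\eta^2/(4M)$ and size $(O(M/\eta^2))^M$. Apply Hoeffding's inequality to the points of this net. It shows that, with probability at least $1-\delta/2$, polynomially many fresh samples estimate $\mathbb E_{\mathcal D}f_\theta$ to within $\eta$ for all $\theta$ simultaneously. By concavity, we can find in polynomial time a vector $\hat\theta$ that maximizes the estimate to within $\eta$. We output $q_{\hat\theta}$.

Let $\theta^*$ represent $\mathcal D^*$. Then $q_{\theta^*}\ge(1-\eta)\mathcal D^*$, so $\mathrm{KL}(\mathcal D^*\|q_{\theta^*})\le2\eta$. For every $\theta$ we have
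\[
\mathbb E_{\mathcal D^*}f_\theta=\mathrm{KL}(\mathcal D^*\|\bar q)-\mathrm{KL}(\mathcal D^*\|q_\theta),
\qquad
|\mathbb E_{\mathcal D}f_\theta-\mathbb E_{\mathcal D^*}f_\theta|\le2\eta B .
\]
Since $\mathbb E_{\mathcal D}f_{\hat\theta}\ge\mathbb E_{\mathcal D}f_{\theta^*}-3\eta$, it follows that
\[
\mathrm{KL}(\mathcal D^*\|q_{\hat\theta})\le5\eta+4\eta B
=O\bigl(\eta\log(k/\eta)\bigr)=O\bigl(\sqrt{k\eta}\bigr)=O\bigl(\sqrt c\,\varepsilon^2\bigr).
\]
By Pinsker's inequality, $q_{\hat\theta}$ is within total variation distance $\eta+O(c^{1/4}\varepsilon)$ of $\mathcal D$. This is at most $\varepsilon$ if $c$ is small enough.
\end{proof}

\end{document}
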